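\documentclass[11pt,a4paper]{article}
\title{\bf Exact Asymptotics of Kantorovich Distance for Empirical Measures of Laguerre and Log-Concave Models in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\HH{\mathbb{H}}
\def\D{\mathcal{D}}
\def\W{\mathrm{W}}
\def\J{\mathrm{J}}
\def\Var{\mathrm{Var}}
\def\Ent{\mathrm{H}}
\def\d{\textup{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
We determine, with the exact constant, the Kantorovich distance of any order between a log-concave law of high or infinite dimension and the empirical measure of $n$ samples. Its square is asymptotic to the least quadratic cost of a coupling of the law with itself whose mutual information is at most $\log n$. Neither symmetry nor independence of the coordinates is assumed, and the same formula holds for the matching of two samples. The result covers the Laguerre model on $(0,\infty)^N$ as $N\to\infty$, uniformly in its order and, for the quadratic cost, in $n$. For Gaussian measures on Hilbert spaces, it answers a question of Boissard and Le Gouic.
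\end{abstract}

\section{Introduction}\hskip\parindent
Let $\HH$ be a separable real Hilbert space, of finite or infinite dimension, and let $X_1,\dots,X_n$, $X_1',\dots,X_n'$ be independent $\HH$-valued random variables with the same law $\mu$. The two samples give the empirical measures
$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i},\qquad \mu_n'=\frac1n\sum_{i=1}^n\delta_{X_i'}.$$
For $p\in[1,\infty)$ and finite measures $\nu,\nu'$ of equal mass, the Kantorovich (or Wasserstein) distance is
$$\W_p(\nu,\nu')=\inf_{\pi\in\Pi(\nu,\nu')}\Big(\int|x-y|^p\,\pi(\d x,\d y)\Big)^{1/p},$$
where $\Pi(\nu,\nu')$ is the set of couplings. The optimal matching problem asks for the size of $\W_p(\mu_n,\mu)$ and $\W_p(\mu_n,\mu_n')$.

Much is known when the dimension is fixed and $n\to\infty$. We refer to \cite{AKT,FG,WB} for rates, to \cite{AST,GT,AGGT} for exact limits in the compact case, and to \cite{LZ,CGPT} for Gaussian and other radial densities. Li and Wu \cite{LW} studied the Laguerre model on $(0,\infty)^N$, which is neither compact nor radial. They obtained upper bounds for $p=2$, with constants depending on $N$ and on the order of the model, and left the other exponents open.

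Much less is known when the dimension is large. Talagrand \cite{Tal} found the constant for the cube in the iterated limit where first $n$ and then the dimension tends to infinity. For Gaussian measures of infinite dimension, Boissard and Le Gouic \cite{BLG} obtained the rate under a regularity condition on small ball probabilities, and raised the question of sharp asymptotics. The corresponding question for optimal quantization in Hilbert spaces is treated in \cite{LP}.

The aim of this work is to show that a single formula gives the answer for the Laguerre model in high dimension, for Gaussian measures on Hilbert spaces, and in fact for every log-concave law of high or infinite dimension. The formula is
\begin{equation}\label{intro}
\W_p(\mu_n,\mu)^2\sim\W_p(\mu_n,\mu_n')^2\sim
\inf\big\{\E|X-Y|^2:\ X,Y\text{ have law }\mu,\ I(X;Y)\le\log n\big\},
\end{equation}
where $I$ is the mutual information.

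The right side of \eqref{intro} is a known object. It is the information-constrained transport cost of \cite{Cut,BWO}. Saldi, Linder and Y\"uksel \cite{SLY} proved that it governs the coding of i.i.d.\ sources with a prescribed output law. Their setting corresponds to a product of $N$ identical factors with $(\log n)/N$ fixed, where the law of large numbers applies. Here convexity has to replace independence. The main step is a concentration inequality for the entropic optimal coupling of a log-concave law with itself. It is in the spirit of the concentration of information due to Bobkov and Madiman \cite{BM}, whose theorem does not apply because this coupling need not be log-concave.

Section 2 contains the definitions and the statements, and Section 3 contains the proofs.

\section{Preliminaries and main results}\hskip\parindent
A probability measure on $\HH$ is \emph{log-concave} if each of its finite-dimensional projections has a log-concave density on the affine hull of its support. We exclude Dirac measures throughout. A measure on $\R^N$ is \emph{isotropic} if its covariance matrix is the identity.

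The Laguerre model of order $\alpha\in[-1/2,\infty)^N$ is the space $(0,\infty)^N$ with the measure and the intrinsic metric
$$\mu^\alpha(\d x)=\prod_{i=1}^N\frac{x_i^{\alpha_i}e^{-x_i}}{\Gamma(1+\alpha_i)}\,\d x,\qquad
\varrho_N(x,y)^2=4\sum_{i=1}^N(\sqrt{x_i}-\sqrt{y_i})^2.$$
The substitution $z_i=2\sqrt{x_i}$ turns $\varrho_N$ into the Euclidean metric, and turns $\mu^\alpha$ into the measure with density proportional to $\prod_i z_i^{2\alpha_i+1}e^{-z_i^2/4}$ on the orthant. We always make this identification, so that $\mu^\alpha$ is log-concave.

We write $\Ent(\cdot|\cdot)$ for relative entropy and $h$ for differential entropy. For $r\ge0$, set
$$\D_\mu(r)=\inf\Big\{\int|x-y|^2\,\d\pi:\ \pi\in\Pi(\mu,\mu),\ \Ent(\pi|\mu\otimes\mu)\le r\Big\}.$$
Thus $\D_\mu(0)$ is twice the variance of $\mu$. If $\mu$ has a density on $\R^N$, the inequality $I(X;Y)\ge h(X)-h(X-Y)$ gives Shannon's lower bound
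\begin{equation}\label{SLB}
\D_\mu(r)\ge\frac{N}{2\pi e}\,e^{2(h(\mu)-r)/N}.
\end{equation}
Orthogonal projections do not increase $\D_\mu$, so $\D_\mu$ is positive in general. We measure the dimension seen by a sample of size $n$ through
$$\kappa_n=\kappa_n(\mu):=\frac{\log n}{1+\log\big(\D_\mu(0)/\D_\mu(\log n)\big)}.$$

The main result reads as follows. The notation $a\preceq b$ means $a\le Cb$ with $C$ depending at most on $p$, and never on $\mu$, $n$ or the dimension.

\begin{theorem}\label{main}
For every $p\in[1,\infty)$ there is a constant $C_p$ with the following property. Let $\mu$ be a log-concave probability measure on $\HH$, and suppose that $\kappa_n\ge C_p$. Then
\begin{equation}\label{main-1}
\E\Big|\frac{\W_p(\mu_n,\mu)^p}{\D_\mu(\log n)^{p/2}}-1\Big|
+\E\Big|\frac{\W_p(\mu_n,\mu_n')^p}{\D_\mu(\log n)^{p/2}}-1\Big|\le C_p\,\kappa_n^{-1/8}.
\end{equation}
\end{theorem}

The first consequence concerns high dimension.

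\begin{corollary}\label{high}
There are numerical constants $C,N_0$ with the following property. Let $N\ge N_0$, and let $\mu$ be an isotropic log-concave measure on $\R^N$ or a Laguerre measure $\mu^\alpha$ with $\alpha\in[-1/2,\infty)^N$. Then, for every $n\ge1$, we have $\kappa_n\ge\min\{N,\log n\}/C$ and
\begin{equation}\label{high-1}
\D_\mu(\log n)\le\E\big[\W_2(\mu_n,\mu)^2\big]\le\E\big[\W_2(\mu_n,\mu'_n)^2\big]\le\big(1+CN^{-1/20}\big)\D_\mu(\log n).
\end{equation}
In the Laguerre case,
\begin{equation}\label{tensor}
\D_{\mu^\alpha}(r)=\inf\Big\{\sum_{i=1}^N\D_{\mu^{\alpha_i}}(r_i):\ r_i\ge0,\ \sum_{i=1}^Nr_i\le r\Big\}.
\end{equation}
If $\alpha=(a,\dots,a)$ with $a$ fixed, and both $N$ and $(\log n)/N$ tend to infinity, then for every $p\ge1$,
\begin{equation}\label{high-2}
\E\big[\W_p(\mu_n,\mu^\alpha)^p\big]\sim\Big(\frac{e^{2h_a}}{2\pi e}\,\frac{N}{n^{2/N}}\Big)^{p/2},
\end{equation}
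where $h_a=a+1+\log\Gamma(a+1)-(a+\frac12)\Gamma'(a+1)/\Gamma(a+1)$.
\end{corollary}

The second consequence concerns a fixed measure.

\begin{corollary}\label{infinite}
Let $\mu$ be log-concave on $\HH$. Then $\E[\W_2(\mu_n,\mu)^2]\sim\D_\mu(\log n)$ as $n\to\infty$ if and only if $\mu$ is not supported by a finite-dimensional affine subspace. In that case, the left side of \eqref{main-1} tends to $0$ for every $p\ge1$. In particular, if $\mu$ is Gaussian with covariance eigenvalues $\sigma_k^2\sim ck^{-b}$, where $c>0$ and $b>1$, then
\begin{equation}\label{gauss}
\E\big[\W_p(\mu_n,\mu)\big]\sim\Big(\frac{2c\,B_b^{\,b}}{b-1}\Big)^{1/2}(\log n)^{-(b-1)/2},\qquad
B_b:=\int_0^1\Big(\frac{t}{1-t^2}\Big)^{1-1/b}\d t.
\end{equation}
\end{corollary}

We add three remarks.

\begin{remark}
For $\alpha=(a,\dots,a)$ and $N\ge3$, the bound of \cite{LW} on $\E[\W_2(\mu_n,\mu^\alpha)^2]$ is $C(N,a)\,n^{-1/((a+1)N)}\log n$. For fixed $N>4$, the order $n^{-2/N}$ already follows from \cite{FG}. What Corollary \ref{high} adds is the exact constant, uniformly in the sample size. For the standard Gaussian measure on $\R^N$, \eqref{high-1} and \eqref{gaussD} below give
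$$\E\big[\W_2(\mu_n,\mu)^2\big]=\big(1+O(N^{-1/20})\big)\,2N\Big(1-\sqrt{1-n^{-2/N}}\Big),\quad n\ge1.$$
The one-sample and two-sample costs are asymptotically equal here, whereas they differ by a factor $2$ for the uniform law on the square \cite{AST}.
\end{remark}

\begin{remark}
For the Wiener measure $w$ on $L^2[0,1]$, \eqref{gauss} becomes
$$\E\big[\W_p(w_n,w)\big]\sim\frac{\sqrt2\,B_2}{\pi\sqrt{\log n}},\qquad B_2=1.198\ldots$$
The optimal $n$-point quadratic quantization error is asymptotic to $\sqrt2/(\pi\sqrt{\log n})$; see \cite{LP}. So sampling loses exactly the factor $B_2$.
\end{remark}

\begin{remark}
Log-concavity cannot be omitted. Let $\mu=(\delta_0+w)/2$. Coupling each component with itself gives $\D_\mu(r)\le\frac12\D_w(2r-2\log2)$. On the other hand, $\W_2(\mu_n,\mu)^2$ is at least half the squared quantization error of $w$. Hence $\liminf_n\E[\W_2(\mu_n,\mu)^2]/\D_\mu(\log n)\ge2/B_2^2>1$.
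\end{remark}

We do not claim that the exponent $1/8$ is optimal. By \eqref{gap} below, the error in \eqref{main-1} cannot be of smaller order than $(\log\kappa_n)/\kappa_n$. Our proof uses the Hilbert norm, and it does not answer the question of \cite{BLG} in other Banach spaces.

\section{Proofs of the main results}\hskip\parindent
We first collect the classical facts that are needed. Throughout, $G$ denotes a standard Gaussian vector independent of the other variables.

\begin{itemize}
\item[(F1)] Call $\nu=e^{-V}\d x$ \emph{$\lambda$-log-concave} if $V-\lambda|x|^2/2$ is convex, the value $+\infty$ being allowed. For $\lambda>0$, such a probability measure satisfies $\Var_\nu(f)\le\lambda^{-1}\int|\nabla f|^2\d\nu$, and $\Ent(e^f\nu|\nu)\le(2\lambda)^{-1}\int|\nabla f|^2e^f\d\nu$ whenever $\nu(e^f)=1$; see \cite{BGL}.
\item[(F2)] If $X$ is log-concave and $q$ is a continuous seminorm, then $\P\big(q(X)>Cs\,\E q(X)\big)\le e^{-s}$ for $s\ge1$, with $C$ numerical and $\E q(X)<\infty$; see \cite{Bor}.
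\item[(F3)] If $\mu$ is log-concave, then $\Ent(\cdot|\mu)$ is convex along $\W_2$-geodesics; see \cite{McC,Vil}.
\item[(F4)] Let $Y$ have a compactly supported law $\nu$ and let $Z=Y+G/\sqrt\lambda$. Set $\J_\nu(\lambda)=I(Y;Z)$ and ${\rm m}_\nu(\lambda)=\E|Y-\E[Y|Z]|^2$. Then $\J_\nu'={\rm m}_\nu/2$ and ${\rm m}_\nu'=-\E\,{\rm tr}\big({\rm Cov}(Y|Z)^2\big)$; see \cite{GSV,PP}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\tilde\mu$ be a second probability measure. Gluing an optimal coupling of $\mu$ and $\tilde\mu$ independently to both ends of a self-coupling does not increase the mutual information. Hence
$$\big|\D_\mu(r)^{1/2}-\D_{\tilde\mu}(r)^{1/2}\big|\le2\W_2(\mu,\tilde\mu).$$
The samples can also be coupled so that each distance in \eqref{main-1} changes by at most $2\W_p(\mu,\tilde\mu)$ in $L^p(\P)$. We may therefore project $\mu$ on a finite-dimensional subspace, convolve it with a small Gaussian measure, and condition it on a large ball. So we assume that $\mu$ is \emph{regular}, meaning that $\mu=e^{-V}{\bf 1}_\Omega\,\d x$, where $\Omega\subset\R^N$ is a closed ball and $V$ is smooth and convex on $\R^N$.

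Write $\D=\D_\mu$, $\kappa=\kappa_n$, $L=\log n$ and $\Delta=\D(L)^{1/2}$. Note that $\kappa\le L$. We assume throughout that $\kappa$ is large in terms of $p$. \textsc{Parts} (1)--(3) concern the optimal couplings for $\D$. \textsc{Parts} (4)--(5) turn them into a matching, and \textsc{Part} (6) gives the lower bound.

\medskip
\underline{\textsc{Part} (1)}. Variance of the entropic potentials. For $\beta>0$, let
$$F(\beta)=\min_{\pi\in\Pi(\mu,\mu)}\Big\{\frac\beta2\int|x-y|^2\,\d\pi+\Ent(\pi|\mu\otimes\mu)\Big\}.$$
The minimizer is unique (see e.g.\ \cite{Leo}) and has the form $\pi_\beta=e^{\imath_\beta}\mu\otimes\mu$, where
\begin{equation}\label{sch}
\imath_\beta(x,y)=u_\beta(x)+u_\beta(y)-\frac\beta2|x-y|^2,\qquad
e^{-u_\beta(x)}=\int e^{u_\beta(y)-\beta|x-y|^2/2}\,\mu(\d y).
\end{equation}
By \eqref{sch}, $u_\beta$ is smooth, and $\beta|x|^2/2-u_\beta$ is a log-Laplace transform, hence convex. So the conditional laws $\pi_{\beta,x}=e^{\imath_\beta(x,\cdot)}\mu$ are regular. Moreover, if $(X,Y)$ has law $\pi_\beta$, then
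\begin{equation}\label{grad}
\nabla u_\beta(X)=\beta\,\E[X-Y|X].
\end{equation}

The map $\beta\mapsto u_\beta\in C(\Omega)$ is $C^1$ by the implicit function theorem. Indeed, the linearization of \eqref{sch} is ${\rm Id}+P$, where $P$ is a compact Markov operator with positive kernel, and $-1$ is not an eigenvalue of such an operator. Set
$$D_\beta=\int|x-y|^2\,\d\pi_\beta,\qquad R_\beta=\Ent(\pi_\beta|\mu\otimes\mu),\qquad d_\beta=\beta D_\beta.$$
The function $F$ is concave, $F'(\beta)=D_\beta/2$, and $F(\beta)=2\mu(u_\beta)=R_\beta+d_\beta/2$. The score $s_\beta=\partial_\beta\imath_\beta$ has conditional mean zero given either coordinate. Since $s_\beta+|x-y|^2/2$ is a function of $x$ plus a function of $y$, we get
\begin{equation}\label{score}
R_\beta'=-\frac\beta2D_\beta'=\beta\int s_\beta^2\,\d\pi_\beta>0.
\end{equation}
The minimality of $\pi_\beta$ gives
\begin{equation}\label{tangent}
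\D(R_\beta)=D_\beta,\qquad \D(r)\ge D_\beta-\frac2\beta(r-R_\beta),\quad r\ge0.
\end{equation}

We now prove a general inequality, by the $H^{-1}$ method of \cite{Kla,BK}. Let $\nu$ be regular and let $X,Y$ both have law $\nu$. Suppose that, given some variable $Z$, they are i.i.d.\ with a $\lambda$-log-concave law. We claim that, for smooth $w$,
\begin{equation}\label{key}
\nabla w(X)=\lambda\,\E[X-Y|X]\quad\Longrightarrow\quad\Var_\nu(w)\le\frac\lambda2\,\E|X-Y|^2.
\end{equation}
Let $\mathcal L$ be the weighted Laplacian of $\nu$, and solve $-\mathcal Lf=w-\nu(w)$ in $\Omega$ with the Neumann condition. Since the potential and the domain are convex, the integrated Bochner formula gives $\int\|\nabla^2f\|_{\rm HS}^2\,\d\nu\le\Var_\nu(w)$. Applying (F1) to each $\partial_if$, conditionally on $Z$, we obtain
$$\E|\nabla f(X)-\nabla f(Y)|^2\le\frac2\lambda\Var_\nu(w).$$
As $(X,Y)$ is exchangeable,
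$$\Var_\nu(w)=\int\nabla w\cdot\nabla f\,\d\nu=\frac\lambda2\,\E\big[(X-Y)\cdot(\nabla f(X)-\nabla f(Y))\big],$$
and \eqref{key} follows from the Cauchy--Schwarz inequality.

We use \eqref{key} twice. First, let $(X,Y)$ have law $\pi_\beta$, and take the noisy midpoint $Z=(X+Y)/2+G/(2\sqrt\beta)$. The identity
$$\frac\beta2|x-y|^2+2\beta\Big|z-\frac{x+y}2\Big|^2=\beta|x-z|^2+\beta|y-z|^2$$
shows that, given $Z=z$, the variables $X,Y$ are i.i.d.\ with law proportional to $e^{u_\beta(x)-\beta|x-z|^2}\mu(\d x)$. This law is $\beta$-log-concave. Hence $\Var_\mu(u_\beta)\le d_\beta/2$ by \eqref{grad} and \eqref{key}. Put $U_\beta(x,y)=u_\beta(x)+u_\beta(y)-F(\beta)$. Then
\begin{equation}\label{U}
\|U_\beta\|_{L^2(\pi)}\le\sqrt{2d_\beta}\quad\text{for every }\pi\in\Pi(\mu,\mu),
\end{equation}
and
\begin{equation}\label{info}
\imath_\beta-R_\beta=U_\beta+\frac\beta2\big(D_\beta-|x-y|^2\big).
\end{equation}

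Second, let $\nu$ be regular and let $Y,Z$ be as in (F4). Denote the density of $Z$ by $q$, and set $k_\nu(y)=-\E\log q(y+G/\sqrt\lambda)$. The law of $Y$ given $Z$ is $\lambda$-log-concave. Let $Y'$ be a conditionally independent copy of $Y$. Since $-\nabla\log q(Z)=\lambda(Z-\E[Y|Z])$, we have $\nabla k_\nu(Y)=\lambda\E[Y-Y'|Y]$. So \eqref{key} yields
\begin{equation}\label{k}
\Var_\nu(k_\nu)\le\lambda\,{\rm m}_\nu(\lambda)\le\lambda\int|y-x|^2\,\nu(\d y),\quad x\in\R^N.
\end{equation}

\medskip
\underline{\textsc{Part} (2)}. Dependence on $\beta$. We show that, with $A=162$,
\begin{align}
d_b&\le A\,d_\beta,&&0<b\le\beta,\label{mono}\\
D_{(1+\eta)\beta}&\ge(1-8\sqrt\eta)D_\beta,&&0<\eta\le1.\label{holder}
\end{align}

Let $\Lambda(\lambda)=\lambda\,{\rm m}_\mu(\lambda)$. By (F1), the conditional covariance in (F4) is at most $\lambda^{-1}{\rm Id}$. Hence $\Lambda$ is nondecreasing, $\Lambda\le N$, and $\J_\mu'(\lambda)=\Lambda(\lambda)/(2\lambda)$. Furthermore,
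$$\J_\mu(\beta)\le F(\beta)\le\J_\mu(\beta)+\Lambda(\beta).$$
For the upper bound, use the coupling $(Y,Y')$ above with $\nu=\mu$ and $\lambda=\beta$. For the lower bound, let $(X,Y)$ have law $\pi_\beta$ and let $Z=Y+G/\sqrt\beta$. Then $I(Y;Z)=I(X;Z)+I(Y;Z|X)\le R_\beta+\beta D_\beta/2$. By the concavity of $F$, we deduce that
$$\frac{d_\beta}4\le F(\beta)-F(\beta/2)\le\frac32\Lambda(\beta),\qquad
\Lambda(\beta)\le F(e^4\beta)-F(\beta)\le27d_\beta.$$
As $\Lambda$ is nondecreasing, \eqref{mono} follows.

To prove \eqref{holder}, fix $\lambda>0$. Let $(X,Y)$ have law $\pi_b$, let $Z=Y+G/\sqrt\lambda$, and set
$$\widetilde R_b=I(X;Z)=\J_\mu(\lambda)-\int\J_{\pi_{b,x}}(\lambda)\,\mu(\d x).$$
The law of $Y$ given $(X,Z)$ has a density proportional to $e^{\imath_b(X,\cdot)}$ with respect to the law of $Y$ given $Z$, which is $\lambda$-log-concave. Also $\nabla_y\imath_b(X,Y)=b(X-\E[X|Y])$. So (F1) gives
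\begin{equation}\label{noise}
0\le R_b-\widetilde R_b=I(X;Y|Z)\le\frac{b^2D_b}{2\lambda}.
\end{equation}
Up to an additive constant, $\J_\nu(\lambda)$ is the entropy of $q$, whose first variation in $\nu$ is $k_\nu$. Therefore, by \eqref{k} and \eqref{score},
\begin{equation}\label{deriv}
|\widetilde R_b'|=\Big|\iint k_{\pi_{b,x}}(y)\,s_b(x,y)\,\pi_{b,x}(\d y)\mu(\d x)\Big|\le\Big(\lambda D_b\frac{R_b'}b\Big)^{1/2}.
\end{equation}
Let $\omega=R_{(1+\eta)\beta}-R_\beta$. Integrating \eqref{deriv} over $[\beta,(1+\eta)\beta]$ and using \eqref{noise}, we find
$$\omega\le\frac{2\beta^2D_\beta}\lambda+\sqrt{\lambda\eta D_\beta\,\omega},\qquad\text{whence}\qquad
\omega\le\frac{4\beta^2D_\beta}\lambda+\lambda\eta D_\beta.$$
The choice $\lambda=2\beta/\sqrt\eta$ gives $\omega\le4\sqrt\eta\,d_\beta$. By \eqref{score}, $D_\beta-D_{(1+\eta)\beta}\le2\omega/\beta$, which proves \eqref{holder}.

We record three consequences of \eqref{mono}. As $\beta\to0$, both $R_\beta$ and $d_\beta$ tend to $0$, and $D_\beta\to\D(0)$. As $\beta\to\infty$, the bound $D_\beta\le6N/\beta$ and \eqref{SLB} give $R_\beta\to\infty$. By \eqref{score} and \eqref{tangent}, the function $\ell=-(\log\D)'$ on $(0,\infty)$ satisfies $\ell(R_\beta)=2/d_\beta$. Hence $\ell(r')\le A\ell(r)$ for $r'\ge r$, and in particular
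\begin{equation}\label{shift}
\D(R_\beta+d_\beta)\ge e^{-2A}D_\beta.
\end{equation}
By the definition of $\kappa$, the average of $\ell$ over $[0,L]$ is at most $1/\kappa$. For $0<r<L$, its average over $[r,L]$ is at most $A$ times its average over $[0,r]$, and hence at most $A/\kappa$. Thus
\begin{equation}\label{growth}
\D(r)^{1/2}\le\Delta\,e^{A(L-r)/\kappa},\quad0\le r\le L.
\end{equation}
Similarly, $r\ell(r)\le A\int_0^r\ell\le AL/\kappa$ for $r\le L$, so that
\begin{equation}\label{dk}
d_\beta\ge\kappa/A\quad\text{whenever }L/2\le R_\beta\le L.
\end{equation}

\medskip
\underline{\textsc{Part} (3)}. Concentration of cost and information. For $0<\theta\le1$, consider the symmetric set
$$\mathcal G_{\beta,\theta}=\Big\{(x,y):\ \big||x-y|^2-D_\beta\big|\le2\theta D_\beta,\ \ |\imath_\beta(x,y)-R_\beta|\le2\theta d_\beta\Big\}.$$
We claim that
\begin{equation}\label{conc}
\pi_\beta(\mathcal G_{\beta,\theta}^c)\preceq\frac1{\theta^6d_\beta}.
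\end{equation}
We may assume that $d:=d_\beta\ge1$. Let $Q=\beta|x-y|^2/2$ and $\eta=(\theta/16)^2$. Let $b$ be either $(1+\eta)\beta$ or $\beta/(1+\eta)$, and put $t=b/\beta-1$, so that $|t|\ge\eta/2$. Then
$$\imath_b-\imath_\beta=U_b-U_\beta+t(q_b-Q),\qquad q_b:=\frac{F(b)-F(\beta)}t.$$
Here $q_b=\beta D_{b'}/2$ for some $b'$ between $b$ and $\beta$. So \eqref{holder} gives $|q_b-d/2|\le\theta d/2$ and $d_b\le2d$. Since $\int e^{\imath_b-\imath_\beta}\d\pi_\beta=1$ and $z_+^2\le e^z$, it follows from \eqref{U} that
$$\big\|\big(t(q_b-Q)\big)_+\big\|_{L^2(\pi_\beta)}\le1+2\sqrt d+\sqrt{2d}\le5\sqrt d.$$
The two choices of $b$ give opposite signs of $t$. By Chebyshev's inequality,
$$\pi_\beta\big(|Q-d/2|>\theta d\big)\preceq\frac{d}{\eta^2\theta^2d^2}\preceq\frac1{\theta^6d}.$$
Also $\pi_\beta(|U_\beta|>\theta d)\le2/(\theta^2d)$. In view of \eqref{info}, this proves \eqref{conc}.

\medskip
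\underline{\textsc{Part} (4)}. Couplings with bounded density. The mass outside $\mathcal G_{\beta,\theta}$ is small, but $\Delta$ may be far smaller than the spread of $\mu$. So this mass has to be coupled locally. For $m\ge2$, let $\tau_m(x)$ be the least radius of a closed ball centered at $x$ with measure at least $1/m$. We first prove that
\begin{equation}\label{radius}
\|\tau_m\|_{L^{2p}(\mu)}\preceq\Delta\,(n/m)^{A/\kappa},\quad2\le m\le n.
\end{equation}

For $M\in[1,n]$, we claim that some set $K$ with $\mu(K)\ge3/4$ is covered by at most $M$ balls of diameter
$$a(M):=C\Delta\,(n/M)^{A/\kappa},$$
where $C$ is numerical. If $\log M\le17$, one ball suffices, by Chebyshev's inequality and \eqref{growth} at $r=0$. Otherwise, choose $\beta$ with $R_\beta+d_\beta=\log M-17$. By \eqref{U} and \eqref{info},
$$\pi_\beta(\imath_\beta>R_\beta+d_\beta+16)\le\frac{2d_\beta}{(d_\beta/2+16)^2}\le\frac1{16}.$$
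Hence the event $\{e^{\imath_\beta}\le M/e,\ |x-y|^2\le16D_\beta\}$ has $\pi_\beta$-probability at least $7/8$. Let $K$ be the set of $x$ for which its conditional probability is at least $1/2$. Then $\mu(K)\ge3/4$, and $\mu(B(x,4\sqrt{D_\beta}))\ge1/M$ for $x\in K$. A maximal disjoint family of these balls has at most $M$ members, and their doubles cover $K$. The claim follows from \eqref{shift} and \eqref{growth}.

Next, let $s\ge1$, and suppose that $M:=me^{-s}/4\ge1$. We show that $E=\{\tau_m>2s\,a(M)\}$ has measure at most $e^{-s}$. Assume the contrary. Let $\mu_E=\mu(\cdot|E)$, let $T$ be the Brenier map from $\mu_E$ to $\mu$, and set
$$T_s(x)=\frac1{2s}\,x+\Big(1-\frac1{2s}\Big)T(x).$$
By (F3), the image of $\mu_E$ under $T_s$ has entropy at most $1/2$ relative to $\mu$. Pinsker's inequality then gives $\mu_E(T_s^{-1}K)\ge1/4$. Since $T$ is monotone, $|T_s(x)-T_s(x')|\ge|x-x'|/(2s)$. So $E\cap T_s^{-1}K$ is the union of at most $M$ sets of diameter at most $2s\,a(M)$. Each of them has measure less than $1/m$, by the definition of $E$. Thus $\mu(E)\le4M/m=e^{-s}$, a contradiction. We have shown that
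\begin{equation}\label{tail}
\mu\big(\tau_m>Cs\,\Delta\,(ne^s/m)^{A/\kappa}\big)\le e^{-s}
\end{equation}
when $4e^s\le m$. When $4e^s>m$, we use $\tau_m(x)\le|x-\bar x|+\D(0)^{1/2}$, where $\bar x$ is the mean of $\mu$, and \eqref{tail} follows from (F2) and \eqref{growth}. Integrating \eqref{tail} gives \eqref{radius}, provided $\kappa\ge4pA$.

Now fix $m$, write $\tau=\tau_m$, and choose points $x_1,x_2,\dots\in\Omega$ as follows. Call $x\in\Omega$ admissible at step $i$ if $B(x,2\tau(x))$ is disjoint from $B(x_j,2\tau(x_j))$ for all $j<i$. Take an admissible $x_i$ at which $\tau$ is at most twice its infimum over the admissible points. This infimum is positive because $\mu$ has a bounded density. The process stops after at most $m$ steps.

For any $x\in\Omega$, the first $i$ such that $B(x_i,2\tau(x_i))$ meets $B(x,2\tau(x))$ satisfies $\tau(x_i)\le2\tau(x)$, and so $|x-x_i|\le6\tau(x)$. If $x\in\Omega\cap B(x_i,\tau(x_i))$, then again $\tau(x_i)\le2\tau(x)$. Indeed, otherwise $B(x,2\tau(x))\subset B(x_i,2\tau(x_i))$, so $x$ is admissible at step $i$, contrary to the choice of $x_i$. Hence there is a Borel partition $(E_i)$ of $\Omega$ with $\mu(E_i)\ge1/m$ and $|x-x_i|\le6\tau(x)$ on $E_i$.

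For a measure $\nu$ with $\varepsilon\mu\le\nu\le\mu$, define
$$\pi^{\nu,m}=\sum_i\frac{\nu|_{E_i}\otimes\nu|_{E_i}}{\nu(E_i)}\in\Pi(\nu,\nu).$$
By \eqref{radius} and the Cauchy--Schwarz inequality,
\begin{equation}\label{rough}\begin{split}
&\pi^{\nu,m}\le\frac m\varepsilon\,\mu\otimes\mu,\\
&\int|x-y|^p\,\d\pi^{\nu,m}\le12^p\int\tau_m^p\,\d\nu\preceq\nu(\Omega)^{1/2}\Delta^p(n/m)^{pA/\kappa}.
\end{split}\end{equation}

We can now build a nearly optimal coupling with bounded density. Put
$$\theta=\kappa^{-1/8},\qquad m_0=ne^{-\sqrt\kappa},$$
and choose $\beta$ with $R_\beta+3\theta d_\beta=L$. Then $d_\beta\ge\kappa/A$. This is \eqref{dk} if $R_\beta\ge L/2$, and otherwise $d_\beta\ge L/6\ge\kappa/6$. By \eqref{tangent}, $(1-6\theta)D_\beta\le\Delta^2$.

Let $\pi^*=(1-\theta^2)\pi_\beta|_{\mathcal G_{\beta,\theta}}$. Its density with respect to $\mu\otimes\mu$ is at most $ne^{-\theta d_\beta}\le m_0/2$. Its two marginals are equal, and we write them as $\mu-\nu$. Then $\theta^2\mu\le\nu\le\mu$, and $\nu(\Omega)\preceq\theta^2$ by \eqref{conc}. Take $m=\theta^2m_0/2$. We have $m\ge2$ because $n\ge e^\kappa$, and $(n/m)^{A/\kappa}\preceq1$. By \eqref{rough}, the symmetric coupling $\pi^{(0)}=\pi^*+\pi^{\nu,m}\in\Pi(\mu,\mu)$ satisfies
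\begin{equation}\label{sharp}
\pi^{(0)}\le m_0\,\mu\otimes\mu,\qquad\int|x-y|^p\,\d\pi^{(0)}\le(1+C_p\theta)\Delta^p.
\end{equation}

\medskip
\underline{\textsc{Part} (5)}. The upper bound. We sample the coupling $\pi^{(0)}$ and correct the marginals by a multiscale argument of the kind introduced by Dudley \cite{Dud}.

Let $m_j=m_0e^{-j}$, and let $j_*$ be the first index with $m_{j_*}<2$. Set $\pi^{(j)}=\pi^{\mu,m_j}$ for $1\le j<j_*$, and $\pi^{(j_*)}=\mu\otimes\mu$. Let $P_j$ be the Markov kernel of $\pi^{(j)}$, and let $c_j(x)=\int|x-y|^pP_j(x,\d y)$. By \eqref{rough}, and by (F2) and \eqref{growth} for the last index,
\begin{equation}\label{cj}
\mu(c_j)^{1/p}\preceq\Delta\,(n/m_j)^{A/\kappa},\quad1\le j\le j_*.
\end{equation}
Let $f_0\le m_0$ be the density of $\pi^{(0)}$ with respect to $\mu\otimes\mu$, and consider the random measure
$$\gamma=\frac1{n^2}\sum_{i,l=1}^nf_0(X_i,X_l')\,\delta_{(X_i,X_l')}.$$
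Then $\E\gamma=\pi^{(0)}$. Denote the mass of $\gamma$ by $S$ and its marginals by $\gamma_1,\gamma_2$. Define
$$\zeta_0=\gamma_1-S\mu_n,\qquad\zeta_j=\zeta_{j-1}P_j.$$
These signed measures have total mass zero, and $\zeta_{j_*}=0$. Common mass can be left in place, so $\W_p(\gamma_1,S\mu_n)\le\W_p(\zeta_0^+,\zeta_0^-)$. For the same reason, the triangle inequality gives
\begin{equation}\label{chain}
\W_p(\zeta_{j-1}^+,\zeta_{j-1}^-)\le2\Big(\int c_j\,\d|\zeta_{j-1}|\Big)^{1/p}+\W_p(\zeta_j^+,\zeta_j^-).
\end{equation}

We claim that, as measures,
\begin{equation}\label{discr}
\E|\zeta_j|\le6\sqrt{m_j/n}\;\mu,\quad0\le j<j_*.
\end{equation}
Conditionally on $X_1,\dots,X_n$, each variable $n^{-1}\sum_lf_0(X_i,X_l')$ has mean $1$ and variance at most $m_0/n$. The same holds for their average $S$. This proves the case $j=0$.

For $j\ge1$, fix $y$, and let $g(x)$ be the density at $y$ of $\delta_xP_1\cdots P_j$ with respect to $\mu$. Then $0\le g\le m_j$ and $\mu(g)=1$, and the density of $\zeta_j$ at $y$ is $\gamma_1(g)-S\mu_n(g)$. The function $g(x)f_0(x,x')$ has mean $1$ under $\mu\otimes\mu$ and is bounded by $m_jm_0$. Its conditional means given either variable are bounded by $m_j$. Hence $\gamma_1(g)$ has mean $1$, and
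$$\Var\big(\gamma_1(g)\big)\le\frac{2m_j}n+\frac{m_jm_0}{n^2}\le\frac{3m_j}n.$$
In the same way, $\Var(S)\le3/n$ and $\Var(\mu_n(g))\le m_j/n\le1$. Writing the density as
$$(\gamma_1(g)-1)-(\mu_n(g)-1)-(S-1)\mu_n(g),$$
we obtain \eqref{discr}.

Combining \eqref{cj}, \eqref{chain} and \eqref{discr} with Minkowski's inequality, and using $\kappa\ge4pA$, we get
$$\big\|\W_p(\gamma_1,S\mu_n)\big\|_{L^p(\P)}\preceq\Delta\sum_{j\ge0}(m_j/n)^{1/(4p)}\preceq\Delta\,e^{-\sqrt\kappa/(4p)}\preceq\theta\Delta.$$
The same bound holds for $\W_p(\gamma_2,S\mu_n')$. Since $\gamma$ couples $\gamma_1$ with $\gamma_2$, the triangle inequality and \eqref{sharp} yield
$$\E\big[S\,\W_p(\mu_n,\mu_n')^p\big]=\E\big[\W_p(S\mu_n,S\mu_n')^p\big]\le(1+C_p\theta)\Delta^p.$$
Moreover, by (F2) and \eqref{growth},
$$\E\big[|S-1|\,\W_p(\mu_n,\mu_n')^p\big]\le\Big(\frac3n\,\E|X_1-X_1'|^{2p}\Big)^{1/2}\preceq n^{-1/4}\Delta^p\le\theta\Delta^p.$$
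Using also the convexity of $\W_p^p$, we conclude that
\begin{equation}\label{upper}
\E\big[\W_p(\mu_n,\mu)^p\big]\le\E\big[\W_p(\mu_n,\mu_n')^p\big]\le(1+C_p\theta)\Delta^p.
\end{equation}

\medskip
\underline{\textsc{Part} (6)}. The lower bound. Let $W$ be either $\W_p(\mu_n,\mu)$ or $\W_p(\mu_n,\mu_n')$. Choose an optimal plan measurably, and let $\bar\pi\in\Pi(\mu,\mu)$ be its expectation. The plan is dominated by $n\,\mu_n\otimes\mu$ or by $n\,\mu_n\otimes\mu_n'$, respectively. Hence $\bar\pi\le n\,\mu\otimes\mu$. For $p=2$, this gives
\begin{equation}\label{converse}
\E[W^2]\ge\D_\mu(\log n),
\end{equation}
an inequality which requires no assumption on $\kappa$.

For general $p$, choose $\beta$ with $R_\beta=L$. Then $D_\beta=\Delta^2$, and $d_\beta\ge\kappa/A$ by \eqref{dk}. We have $\int(\imath_\beta-L)_+\d\bar\pi\le\int e^{\imath_\beta-L}\d\bar\pi\le1$. By Jensen's inequality, \eqref{info} and \eqref{U},
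$$\E\Big(1-\frac W\Delta\Big)_+\le\int\Big(1-\frac{|x-y|^2}{\Delta^2}\Big)_+\d\bar\pi\le\frac{2(1+\sqrt{2d_\beta})}{d_\beta}\preceq\kappa^{-1/2}.$$
Finally, $|z^p-1|\le z^p-1+2p(1-z)_+$ for $z\ge0$. Taking $z=W/\Delta$ and using \eqref{upper}, we arrive at \eqref{main-1}.
\end{proof}

Both corollaries use the fact that \eqref{SLB} is asymptotically an equality. Namely, for a fixed log-concave density on $\R^N$,
\begin{equation}\label{highres}
\D_\mu(r)\sim\frac N{2\pi e}\,e^{2(h(\mu)-r)/N},\quad r\to\infty.
\end{equation}
To see this, let $X$ have law $\mu$, let $Z=X+\sqrt t\,G$, and let $Y$ be a conditionally independent copy of $X$ given $Z$. Write $\E|X-Y|^2=2Ntv_t$. Then $\E|Z-(X+Y)/2|^2=Nt(1-v_t/2)$. Since Gaussian laws maximize entropy,
$$I(X;Y)=h(Z)-2h(Z|X)+h(Z|X,Y)\le h(Z)+\frac N2\log\frac{2-v_t}{4\pi et}.$$
As $t\to0$, $h(Z)\to h(\mu)$. Comparison with \eqref{SLB} forces $v_t(2-v_t)\to1$, that is, $v_t\to1$. These couplings therefore give \eqref{highres}.

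\begin{proof}[Proof of Corollary \ref{high}]
In both cases the covariance of $\mu$ is at most $2\,{\rm Id}$ and its density is at most $C^N$. In the isotropic case, the density bound is the slicing theorem of Klartag and Lehec \cite{KL}. In the Laguerre case, the covariance bound is (F1). The density of the $i$-th factor at $2\sqrt x$ equals $x^{\alpha_i+1/2}e^{-x}/\Gamma(\alpha_i+1)$, which is bounded uniformly in $x$ and $\alpha_i$ by Stirling's formula.

Thus $\D_\mu(0)\le4N$, and $\D_\mu(r)\ge C^{-1}Ne^{-2r/N}$ by \eqref{SLB}. This gives the bound on $\kappa_n$. The first two inequalities in \eqref{high-1} follow from \eqref{converse} and convexity. If $\log n\ge N^{2/5}$, the third follows from Theorem \ref{main}.

Suppose that $\log n<N^{2/5}$, and center $\mu$. Let $(X,Y)$ be a self-coupling with $I(X;Y)\le\log n$. By (F2), $\int e^{c|x\cdot y|/|x|}\,\d(\mu\otimes\mu)\le2$ for a numerical $c>0$. The variational formula for relative entropy then gives $\E[|X\cdot Y|/|X|]\preceq1+\log n$. Hence
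$$\E|X\cdot Y|\le\Big(\E\frac{|X\cdot Y|}{|X|}\Big)^{1/2}\big(\E[|X|^2|Y|]\big)^{1/2}\preceq N^{1/5+3/4}.$$
So $\D_\mu(\log n)\ge(1-CN^{-1/20})\D_\mu(0)$, while $\E[\W_2(\mu_n,\mu_n')^2]\le\D_\mu(0)$. This completes the proof of \eqref{high-1}.

When the coordinates of $X$ are independent, $I(X;Y)$ is at least the sum of the mutual informations of the coordinate pairs, with equality for product couplings. This proves \eqref{tensor}, and its analogue for any product measure. For equal parameters, convexity of $\D$ gives $\D_{\mu^\alpha}(r)=N\D_{\mu^a}(r/N)$. A direct computation shows that $h_a$ is the entropy of $\mu^a$ in the variable $2\sqrt x$. So \eqref{high-2} follows from Theorem \ref{main} and the one-dimensional case of \eqref{highres}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{infinite}]
Suppose that $\mu$ is infinite-dimensional. For every $k$, some $k$-dimensional projection of $\mu$ has a log-concave density. By \eqref{SLB}, $\D_\mu(r)\ge c_ke^{-2r/k}$ with $c_k>0$, and so $\liminf_n\kappa_n\ge k/2$. Hence $\kappa_n\to\infty$, and Theorem \ref{main} applies.

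Suppose instead that $\mu$ has a density $f$ on $\R^N$. Let $\omega_N$ be the volume of the unit ball. At interior points $x$ of the support, $n\omega_Nf(x)\min_i|x-X_i|^N$ converges in law to a standard exponential variable. Since $\W_2(\mu_n,\mu)^2\ge\int\min_i|x-X_i|^2\,\mu(\d x)$, Fatou's lemma gives
$$\liminf_{n\to\infty}n^{2/N}\E\big[\W_2(\mu_n,\mu)^2\big]\ge\Gamma\Big(1+\frac2N\Big)\omega_N^{-2/N}\int f^{-2/N}\d\mu.$$
By Jensen's inequality and \eqref{highres},
\begin{equation}\label{gap}
\liminf_{n\to\infty}\frac{\E[\W_2(\mu_n,\mu)^2]}{\D_\mu(\log n)}\ge\frac{2e}N\,\Gamma\Big(1+\frac2N\Big)\Gamma\Big(1+\frac N2\Big)^{2/N}.
\end{equation}
The right side equals $\pi e$ for $N=1$. By Stirling's inequality and the convexity of $\log\Gamma$, it is always at least $(0.99N)^{1/N}$. So it exceeds $1$ for every $N$. Note also that $\kappa_n\to N/2$ in this case.

Finally, let $\mu$ be Gaussian. A coupling of two one-dimensional Gaussian variables with correlation $t$ has mutual information at least $-\frac12\log(1-t^2)$, with equality when it is jointly Gaussian. As in \eqref{tensor},
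\begin{equation}\label{gaussD}
\D_\mu(r)=\inf\Big\{2\sum_k\sigma_k^2(1-t_k):\ -\frac12\sum_k\log(1-t_k^2)\le r\Big\}.
\end{equation}
The minimizer satisfies $t_k/(1-t_k^2)=\beta\sigma_k^2$ for a multiplier $\beta$, and $\D_\mu'(r)=-2/\beta$. If $\sigma_k^2\sim ck^{-b}$, dominated convergence gives
$$r=\int_0^1\#\Big\{k:\ \beta\sigma_k^2>\frac t{1-t^2}\Big\}\frac{t\,\d t}{1-t^2}\sim B_b\,(c\beta)^{1/b},\quad\beta\to\infty.$$
Thus $\D_\mu'(r)\sim-2cB_b^{\,b}r^{-b}$. Since $\D_\mu(r)\to0$, integration yields $\D_\mu(r)\sim2cB_b^{\,b}r^{1-b}/(b-1)$, and \eqref{gauss} follows.
\end{proof}

\end{document}
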